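\documentclass[review]{elsarticle}
\usepackage{a4wide,amssymb,amsmath,amsthm,url}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Scaling bounds for $\mu$-values with prescribed perturbation patterns and eigenvalue backward errors of Rosenbrock systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the perturbation patterns for which diagonal scaling estimates the structured $\mu$-value within a constant factor. The selected blocks of a partitioned matrix are perturbed independently and are measured in the spectral norm. The worst-case ratio of the scaling bound to the $\mu$-value is governed by the order $\tau$ of the largest triangular submatrix of the pattern with nonzero diagonal, whatever the number and the sizes of the blocks. For real matrices and real perturbations the ratio has order $\tau$. For complex perturbations it lies between $c\sqrt{\tau/\log(2\tau)}$ and $100\sqrt\tau$, where $c>0$ is absolute. The case $\tau=1$ contains Grothendieck's inequality. When the blocks have tolerances given by a nonnegative matrix $W$, the ratio is at most $100\sqrt{\rank W}$ in the complex case and $100\rank W$ in the real case. It is bounded on a family of tolerance matrices if and only if their submatrices that can be scaled to diagonal dominance have bounded order. As a consequence, we obtain two-sided computable estimates for blockwise and componentwise eigenvalue backward errors of Rosenbrock system matrices.
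\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $A\in\C^{r,r}$, $B\in\C^{r,n}$, $C\in\C^{n,r}$, and let $P(z)=\sum_{l=0}^d z^lA_l$ with $A_l\in\C^{n,n}$. The invariant zeros of the system $\dot x=Ax+Bu$, $y=Cx+P(\frac{d}{dt})u$ are the eigenvalues of its \emph{Rosenbrock system matrix}~\cite{Ros70}
\begin{equation}\label{eq:S}
S(z)=\begin{bmatrix}A-zI_r&B\\ C&P(z)\end{bmatrix}.
\end{equation}
The backward error of $\lambda$ is the size of the smallest change in the data that makes $S(\lambda)$ singular. Often some of the data are known exactly, and the change has to respect this.

Backward errors with some of $A,B,C,P(z)$ held fixed were studied in~\cite{LuPSB25} for the Frobenius norm. Prajapati and Sharma~\cite{PraS24} measured a perturbation by the largest spectral norm of its blocks. They expressed each backward error as the reciprocal of a structured $\mu$-value, and extended Doyle's diagonal scaling bound~\cite{Doy82} to the rectangular blocks that arise. The bound is exact if there are at most three blocks, or if an optimal scaling exists and gives a simple largest singular value. Otherwise their theory gives only a one-sided estimate. The number of blocks becomes large as soon as we prescribe which parts of $A$, $B$, $C$ and $P(z)$ may change.

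Counting blocks does not tell us how good the bound is, as two known results show. If only the diagonal entries of a matrix are perturbed, Treil~\cite{Tre} proved that the ratio of the scaling bound to the complex $\mu$-value is unbounded as the dimension grows. If all entries are perturbed with equal tolerances, the $\mu$-value is the $\infty\to1$ norm. In the real case this norm is NP-hard to compute~\cite{PolR93}, but over both fields Grothendieck's inequality gives a semidefinite approximation within an absolute constant; see~\cite{AloN06,Pis12}. Hartman and Hlad\'ik applied semidefinite relaxation to the regularity radius with equal tolerances~\cite{HarH16}, observed that positive tolerance matrices of rank one reduce to this case, and asked how well general tolerances can be handled by such a reduction~\cite[Sections 2.4 and 2.5]{HarH18}. For general real componentwise tolerances, Rump's estimate by a spectral radius~\cite{Rum99}, sharpened in~\cite{Zha26}, is accurate within a factor proportional to the dimension. Explicit formulas for block tolerances were obtained in~\cite{KarHP06} for interconnections of decoupled systems.

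In this paper, we identify the feature of a pattern that separates these two behaviours. Let $W\ne0$ be the $0/1$ matrix that marks the perturbed blocks. Let $\tau$ be the largest order of a square submatrix of $W$ that is triangular with nonzero diagonal after permuting rows and columns. Write $\Gamma_\F(W)$ for the worst-case ratio of the scaling bound to the $\mu$-value when the matrix and the perturbations are over $\F$. We prove that
\begin{equation}\label{eq:intro}
c\sqrt{\frac{\tau}{\log(2\tau)}}\le\Gamma_\C(W)\le100\sqrt\tau,
\qquad
\frac{\tau}{10}\le\Gamma_\R(W)\le100\,\tau
\end{equation}
for every pattern and every choice of block sizes, with an absolute constant $c>0$. Thus the scaling bound is accurate within a constant factor on a family of patterns exactly when $\tau$ is bounded on that family. For instance, it has this accuracy when all off-diagonal entries are perturbed, or when each row has a bounded number of exact entries. It does not have it when a triangular or Hessenberg pattern is perturbed. We also obtain a necessary and sufficient condition for a bounded ratio under arbitrary nonnegative tolerances.

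The upper bounds have two ingredients. The first replaces all the row constraints of the pattern by one measure on the columns, of total mass at most $\tau$. The second is a small-ball form of Grothendieck's inequality (Lemma~\ref{lem:round}). It rounds a solution of the convex relaxation to a blockwise bounded vector whose image has, on average over the blocks, Gaussian small-ball probabilities up to a constant.

In Section~\ref{sec:be}, we define the backward error for arbitrary tolerances and reduce it to a $\mu$-value. Section~\ref{sec:mu} contains the main results, whose longer proofs are given in the appendices. In Section~\ref{sec:ex}, we evaluate the bounds for several patterns.

\section{Eigenvalue backward error with prescribed tolerances}\label{sec:be}

Throughout, $\F$ is $\R$ or $\C$, and $\beta=1$ if $\F=\R$ and $\beta=2$ if $\F=\C$. The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. Logarithms are natural, and $1/0=\infty$. When $\F=\R$, all matrices and perturbations, and the scalar $\lambda$, are real.

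Fix block sizes $p=p_1+\dots+p_m$ and $k=k_1+\dots+k_q$. A matrix $\Delta\in\F^{p,k}$ then has blocks $\Delta_{ij}\in\F^{p_i,k_j}$. For a vector or matrix with $p$ or $k$ rows, a single subscript denotes the corresponding block row. A \emph{tolerance matrix} is a nonzero entrywise nonnegative $W=[w_{ij}]\in\R^{m,q}$, and it is a \emph{pattern} if its entries are $0$ or $1$. We set
\[
\|\Delta\|_W:=\inf\{\varepsilon\ge0:\ \|\Delta_{ij}\|\le\varepsilon w_{ij}\text{ for all }i,j\}.
\]
For $M\in\F^{k,p}$, the associated structured $\mu$-value is
\[
\mu_W(M):=\big(\min\{\|\Delta\|_W:\ \Delta\in\F^{p,k},\ \det(I_p-\Delta M)=0\}\big)^{-1}.
\]
It is zero if no such $\Delta$ has finite norm.

\subsection{Reduction to a $\mu$-value}

Partition the rows and columns of~\eqref{eq:S} in any way that refines the splitting $r+n$. Give $A,B,C,A_0,\dots,A_d$ nonnegative matrices $W_A,W_B,W_C,W_0,\dots,W_d$ of the matching sizes.

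\begin{definition}
The \emph{structured eigenvalue backward error} $\eta(\lambda)$ is the infimum of all $\varepsilon\ge0$ for which $\lambda$ becomes an eigenvalue of $S(z)$ after perturbations over $\F$ of $A,B,C,A_0,\dots,A_d$, each having norm at most $\varepsilon$ with respect to its own tolerances.
\end{definition}

The coarsest partition with tolerances $0$ and $1$ gives the backward errors of~\cite{PraS24}. The finest partition gives componentwise backward errors.

\begin{theorem}\label{thm:red}
Let $S(\lambda)$ be nonsingular, and suppose that
\[
W(\lambda):=\begin{bmatrix}W_A&W_B\\ W_C&\sum_{l=0}^d|\lambda|^lW_l\end{bmatrix}\ne0 .
\]
Then $\eta(\lambda)=1/\mu_{W(\lambda)}(S(\lambda)^{-1})$.
\end{theorem}
\begin{proof}
The set of sums $\sum_l\lambda^lX_l$ with $\|X_l\|\le\varepsilon(W_l)_{ij}$ is the ball of radius $\varepsilon\sum_l|\lambda|^l(W_l)_{ij}$. Hence the admissible changes in $S(\lambda)$ are exactly the matrices $\Delta$ with $\|\Delta\|_{W(\lambda)}\le\varepsilon$. Finally, $S(\lambda)-\Delta$ is singular if and only if $I-\Delta S(\lambda)^{-1}$ is singular.
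\end{proof}

\subsection{The diagonal scaling bound}

Let $\mathcal E=\{(i,j):w_{ij}>0\}$. Define linear maps
\[
J_1:\bigoplus_{(i,j)\in\mathcal E}\F^{p_i}\to\F^p,\quad (J_1z)_i=\sum_jw_{ij}z_{ij},
\qquad
J_2:\F^k\to\bigoplus_{(i,j)\in\mathcal E}\F^{k_j},\quad (J_2x)_{ij}=x_j .
\]
Every $\Delta$ of finite norm equals $J_1\diag(\Delta_{ij}/w_{ij})J_2$, and the middle factor has spectral norm $\|\Delta\|_W$. So $\mu_W(M)$ is the $\mu$-value of $\widehat M:=J_2MJ_1$ under $|\mathcal E|$ rectangular diagonal blocks. The scaling bound of~\cite{Doy82,PraS24} for this problem is
\begin{equation}\label{eq:nu}
\nu_W(M):=\inf_{d_{ij}>0}\big\|\diag(d_{ij}I_{k_j})\,\widehat M\,\diag(d_{ij}^{-1}I_{p_i})\big\|.
\end{equation}
The condition $\nu_W(M)<\gamma$ is a linear matrix inequality in the variables $d_{ij}^2$, so $\nu_W(M)$ can be computed by semidefinite programming and bisection.

Part (i) of the next lemma is a block form of the Oettli--Prager criterion~\cite{OetP64}. Part (ii) is the usual duality for scaling bounds~\cite{MeiSF97}, written in terms of $W$.

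\begin{lemma}\label{lem:dual}
Let $\gamma>0$.
\begin{enumerate}
\item[(i)] $\mu_W(M)\ge\gamma$ if and only if there is a nonzero $y\in\F^p$ with
\begin{equation}\label{eq:y}
\gamma\|y_i\|\le\sum_jw_{ij}\|(My)_j\|\quad\text{for all }i .
\end{equation}
\item[(ii)] $\nu_W(M)\ge\gamma$ if and only if there is a nonzero matrix $Y$ over $\F$, with $p$ rows and any number of columns, such that
\begin{equation}\label{eq:Y}
\gamma\|Y_i\|_F\le\sum_jw_{ij}\|(MY)_j\|_F\quad\text{for all }i .
\end{equation}
\end{enumerate}
In particular, $\mu_W(M)\le\nu_W(M)$.
\end{lemma}
\begin{proof}
(i) If $y=\Delta My$ and $\|\Delta\|_W\le1/\gamma$, then~\eqref{eq:y} holds. Conversely, put $x=My$, let $s_i$ be the right side of~\eqref{eq:y}, and set
\begin{equation}\label{eq:Delta}
\Delta_{ij}=\frac{w_{ij}\,y_ix_j^*}{s_i\|x_j\|},
\end{equation}
with $\Delta_{ij}=0$ if the denominator vanishes. Then $\Delta x=y$ and $\|\Delta\|_W\le1/\gamma$.

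(ii) Consider the compact convex set
\[
\mathcal K=\Big\{\big(\tr(\widehat MQ\widehat M^*)_{ee}-\gamma^2\tr Q_{ee}\big)_{e\in\mathcal E}:\ Q\succeq0,\ \tr Q=1\Big\}\subset\R^{\mathcal E}.
\]
If $\mathcal K$ meets the nonnegative orthant, write the corresponding $Q$ as $ZZ^*$. Then
\begin{equation}\label{eq:Z}
Z\ne0,\qquad\gamma\|Z_e\|_F\le\|(\widehat MZ)_e\|_F\quad(e\in\mathcal E),
\end{equation}
and this forces every norm in~\eqref{eq:nu} to be at least $\gamma$. Otherwise, a linear functional with nonnegative coefficients is strictly negative on $\mathcal K$. By compactness its coefficients can be taken positive. Their square roots give a scaling of norm less than $\gamma$. Thus $\nu_W(M)\ge\gamma$ is equivalent to the solvability of~\eqref{eq:Z}.

If $Z$ solves~\eqref{eq:Z}, then $Y=J_1Z$ is nonzero and satisfies~\eqref{eq:Y}. If $Y$ solves~\eqref{eq:Y}, put $t_j=\|(MY)_j\|_F$ and $Z_{ij}=t_jY_i/(Wt)_i$, with $Z_{ij}=0$ if $(Wt)_i=0$. Then $J_1Z=Y$ and~\eqref{eq:Z} holds.
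\end{proof}

For scalar blocks and the all-ones pattern, Lemma~\ref{lem:dual} gives $\mu_W(M)=\|M\|_{\infty\to1}$ and $\nu_W(M)=\max\{\sum_j\|(MY)_j\|_F:\|Y_i\|_F\le1\}$. These are the two sides of Grothendieck's inequality.

\section{Structured $\mu$-values with prescribed patterns}\label{sec:mu}

Our object of study is
\[
\Gamma_\F(W):=\sup\Big\{\frac{\nu_W(M)}{\mu_W(M)}:\ M\in\F^{k,p},\ \nu_W(M)>0\Big\}\ge1 .
\]
We omit the block sizes from the notation, since all our estimates hold for each choice of them.

\subsection{Parameters of a tolerance matrix}

In the following definition, the rows and the columns of a submatrix may be taken in any order.

\begin{definition}\label{def:par}
Let $W\in\R^{m,q}$ be nonnegative.
\begin{enumerate}
\item[(i)] $\tau(W)$ is the largest order of a triangular submatrix of $W$ with nonzero diagonal.
\item[(ii)] For $\varepsilon>0$, $\kappa_\varepsilon(W)$ is the largest order of a submatrix of the form $D_1(I+E)D_2$. Here $D_1,D_2$ are positive diagonal matrices, and $E\ge0$ has zero diagonal and row sums at most $\varepsilon$.
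\item[(iii)] For a nonnegative $t\in\R^q$, and with the convention $0/0=0$,
\[
\sigma(W,t):=\sum_{j=1}^q\max_i\frac{w_{ij}t_j}{(Wt)_i},
\qquad
\sigma(W):=\sup_{t\ge0}\sigma(W,t).
\]
\end{enumerate}
\end{definition}

The number $\tau(W)$ is known as the triangle number of $W$. It is the largest size of a uniquely restricted matching in the bipartite graph of $W$~\cite{GolHL01}. The number $\sigma(W,t)$ is the total sensitivity, in the sense of Langberg and Schulman~\cite{LanS10}, of the rows of $W$ with respect to the measure $t$. The rank bound below is the familiar bound on total sensitivity.

\begin{lemma}\label{lem:par}
Let $W$ be a tolerance matrix.
\begin{enumerate}
\item[(i)] $\tau(W)\le\kappa_\varepsilon(W)\le(1+\varepsilon)\sigma(W)$ for all $\varepsilon>0$.
\item[(ii)] $\kappa_\varepsilon(W)\ge\varepsilon\sigma(W)/4$ for $0<\varepsilon<1$.
\item[(iii)] $\tau(W)\le\sigma(W)\le\rank W$.
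\item[(iv)] If $W$ is a pattern, then $\sigma(W)=\tau(W)$.
\item[(v)] $\sigma(W'+W'')\le\sigma(W')+\sigma(W'')$ for nonnegative $W'$ and $W''$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In a lower triangular submatrix with positive diagonal, multiply column $l$ by $R^l$ and then divide each row by its diagonal entry. The result tends to $I$ as $R\to\infty$, which gives the first inequality. For the second, let $t$ equal the diagonal of $D_2^{-1}$ on the columns of the submatrix and zero elsewhere. Each of these columns contributes at least $1/(1+\varepsilon)$ to $\sigma(W,t)$.

For (ii)--(iv), fix $t\ge0$ with $Wt\ne0$, and discard the rows with $(Wt)_i=0$. Put
\begin{equation}\label{eq:P}
\pi_{ij}=\frac{w_{ij}t_j}{(Wt)_i},\qquad\omega_j=\max_i\pi_{ij}.
\end{equation}
The matrix $[\pi_{ij}]$ is row stochastic, and $\sum_j\omega_j=\sigma(W,t)$.

(ii) Discard the columns with $\omega_j=0$. For every other column choose a row $i(j)$ with $\pi_{i(j),j}=\omega_j$, and put $K_{jl}=\pi_{i(j),l}/\omega_l$. Then $K_{jj}=1$ and $\sum_lK_{jl}\omega_l=1$. Select each column $j$ independently with probability $\varepsilon\omega_j/2$. Call a selected $j$ good if the sum of $K_{jl}$ over the selected $l\ne j$ is at most $\varepsilon$. Given that $j$ is selected, this sum has mean at most $\varepsilon/2$, so $j$ is good with probability at least $1/2$. Hence some outcome has at least $\varepsilon\sigma(W,t)/4$ good columns. Their rows $i(j)$ are distinct, since $i(j)=i(l)$ implies $K_{jl}=1>\varepsilon$. These rows and columns form a submatrix as in Definition~\ref{def:par}(ii). Now take the supremum over $t$.

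(iii) The first inequality follows from (i) as $\varepsilon\to0$. Among the rows of $[\pi_{ij}]$, choose a basis of the row space that spans the largest volume. It has at most $\rank W$ elements. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. So the vector $\omega$ is entrywise at most the sum of the basis rows, each of which sums to one.

(iv) Order the rows so that $(Wt)_i$ is nondecreasing. Let $N_i$ be the set of columns whose first nonzero entry in $[\pi_{ij}]$ lies in row $i$. Since $W$ is a pattern, $\omega_j=t_j/(Wt)_i=\pi_{ij}$ for $j\in N_i$. Therefore $\sum_{j\in N_i}\omega_j\le1$, and $\sigma(W,t)$ is at most the number of nonempty sets $N_i$. Choosing one column from each nonempty $N_i$ gives a lower triangular submatrix of $W$ with unit diagonal. Hence $\sigma(W,t)\le\tau(W)$.

(v) Split each numerator in the definition of $\sigma(W'+W'',t)$ into its two terms, and decrease the denominators to $(W't)_i$ and $(W''t)_i$, respectively.
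\end{proof}

\subsection{Bounds for the ratio}

\begin{theorem}\label{thm:upper}
For every tolerance matrix $W$, all block sizes and every $M\in\F^{k,p}$,
\[
\mu_W(M)\le\nu_W(M)\le100\,\sigma(W)^{1/\beta}\mu_W(M).
\]
More precisely, if $Y\ne0$ satisfies~\eqref{eq:Y} with $\gamma>0$, and $t_j=\|(MY)_j\|_F$, then $\gamma\le100\,\sigma(W,t)^{1/\beta}\mu_W(M)$.
\end{theorem}
\begin{proof}
See~\ref{app:upper}.
\end{proof}

The second statement is useful because $\tau(W)$ is NP-hard to compute~\cite{GolHL01}, whereas $\sigma(W,t)$ is read off from a solution of the relaxation. The proof also constructs a perturbation that realizes the estimate. It needs the solution of one more convex program, followed by random trials that each succeed with probability at least $1/11$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every tolerance matrix $W$ and all block sizes, with $\tau=\tau(W)$,
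\[
\Gamma_\R(W)\ge\max\Big\{\frac{\tau}{10},\ c\log\sigma(W)\Big\},
\qquad
\Gamma_\C(W)\ge c\max\Big\{\sqrt{\frac{\tau}{\log(2\tau)}},\ \log\sigma(W)\Big\}.
\]
If $p=k$, the supremum defining $\Gamma_\F(W)$ is unchanged when $M$ is required to be nonsingular.
\end{theorem}
\begin{proof}
See~\ref{app:lower}.
\end{proof}

Together with Lemma~\ref{lem:par}, these two theorems give the classification.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For every pattern $W$ and all block sizes, the estimates~\eqref{eq:intro} hold with $\tau=\tau(W)$.
\item[(ii)] For every tolerance matrix $W$ and all block sizes,
\[
c\log\sigma(W)\le\Gamma_\F(W)\le100\,\sigma(W)^{1/\beta}\le100\,(\rank W)^{1/\beta}.
\]
\item[(iii)] Fix $\varepsilon>0$. On any family of tolerance matrices with any block sizes, if one of $\Gamma_\R$, $\Gamma_\C$, $\sigma$, $\kappa_\varepsilon$ is bounded, then all four are bounded. On a family of patterns, this happens if and only if $\tau$ is bounded.
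\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (ii) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:par}(iii),(iv). Part (iii) follows from (ii) and Lemma~\ref{lem:par}(i),(ii),(iv), because $\kappa_\varepsilon$ is nondecreasing in $\varepsilon$.
\end{proof}

We now return to the Rosenbrock system matrix.

\begin{corollary}\label{cor:ros}
Under the assumptions of Theorem~\ref{thm:red}, put $\underline\eta(\lambda)=1/\nu_{W(\lambda)}(S(\lambda)^{-1})$. Then
\[
\underline\eta(\lambda)\le\eta(\lambda)\le100\,\sigma(W(\lambda))^{1/\beta}\,\underline\eta(\lambda).
\]
For fixed $\lambda$, partition and tolerances, the supremum of $\eta(\lambda)/\underline\eta(\lambda)$ over all coefficients with $0<\underline\eta(\lambda)<\infty$ is $\Gamma_\F(W(\lambda))$. If $W_0=\dots=W_d$ and $G=W(0)$ is a pattern, then for all $\lambda$ and $d$,
\begin{equation}\label{eq:2tau}
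\tau(G)=\tau(W(\lambda))\le\sigma(W(\lambda))\le2\tau(G).
\end{equation}
\end{corollary}
\begin{proof}
The first claim follows from Theorems~\ref{thm:red} and~\ref{thm:upper}. The second follows from the last sentence of Theorem~\ref{thm:lower}, since every nonsingular matrix is $S(\lambda)^{-1}$ for suitable coefficients. For the third, $W(\lambda)$ has the same zero entries as $G$. It is the sum of $G$ and a nonnegative multiple of $\diag(0,W_0)$, and $\tau(W_0)\le\tau(G)$. Now apply Lemma~\ref{lem:par}(iii)--(v).
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Entrywise perturbations of the coefficients]
Choose any of the fifteen nonempty subsets of $\{A,B,C,P(z)\}$ considered in~\cite{PraS24}. Perturb every entry of the chosen coefficients, and measure the perturbation by its largest entry in modulus. Then $W(\lambda)$ is constant on each of its four blocks, so it has rank at most two. For complex perturbations,
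\[
\underline\eta(\lambda)\le\eta(\lambda)\le100\sqrt2\,\underline\eta(\lambda)
\]
for all $r$, $n$, $d$ and $\lambda$, although the $\mu$-value problem has up to $(r+n)^2$ blocks. The same estimate holds for every coarser partition.
\end{example}

\begin{example}[Exactly known entries]
A triangular submatrix of order $\tau$ has a row with $\tau-1$ zeros. So if each row of a pattern has at most $e$ zeros, then $\Gamma_\C\le100\sqrt{e+1}$ and $\Gamma_\R\le100(e+1)$, wherever the zeros are placed. By~\eqref{eq:2tau}, the same holds for Rosenbrock systems, with $2(e+1)$ in place of $e+1$, when $A_0,\dots,A_d$ share a pattern. In particular, the pattern of all off-diagonal blocks of an $N\times N$ block matrix has $\tau=2$ for $N\ge2$, although it has full rank.
\end{example}

\begin{example}[Triangular and random patterns]
The full triangular, Hessenberg and tridiagonal patterns of order $N$ have $\tau\ge N-1$. For them, $\Gamma_\R$ has order $N$ and $\Gamma_\C=N^{1/2+o(1)}$. Now let each of the $N^2$ positions be perturbed independently with probability $1/2$. The density is about that of the triangular pattern, but the probability that $\tau\ge l$ is at most $N^{2l}2^{-l(l+1)/2}$. With probability tending to one, $\tau\le4\log_2N$. Then $\Gamma_\C=O(\sqrt{\log N})$ and $\Gamma_\R=O(\log N)$.
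\end{example}

\begin{example}[Positive tolerances]
Tolerances $w_{ij}=u_i+v_j$ with positive $u_i,v_j$ have rank at most two. The ratio is therefore bounded, however widely $u_i$ and $v_j$ vary. On the other hand, let $W\in\R^{N,N}$ have unit diagonal and all other entries $1/N$. Then $\tau(W)=1$, but $t=(1,\dots,1)^T$ gives $\sigma(W)\ge N/2$, so $\Gamma_\F(W)\to\infty$. For weighted problems, the zero pattern alone does not decide whether the ratio is bounded.
\end{example}

\section{Conclusion}

We have characterized the families of patterns and tolerance matrices on which diagonal scaling gives the $\mu$-value within a constant factor, for independent full blocks. For a pattern, the worst-case ratio is determined by its largest triangle, up to an absolute constant in the real case and up to a factor $O(\sqrt{\log(2\tau)})$ in the complex case. This gives two-sided estimates for eigenvalue backward errors of Rosenbrock systems under arbitrarily fine partitions.

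We have not optimized the constant $100$ or closed the logarithmic gap over $\C$. For general tolerances, we have decided when the ratio is bounded but have not found its order between $\log\sigma(W)$ and $\sigma(W)^{1/\beta}$. Repeated blocks, symmetry constraints, and real perturbations for nonreal $\lambda$ are not covered.

\begin{thebibliography}{99}
\bibitem{AloN06} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35:787--803, 2006.
\bibitem{dLKK77} K. de Leeuw, J.-P. Kahane, and Y. Katznelson. Sur les coefficients de Fourier des fonctions continues. \emph{C. R. Acad. Sci. Paris S\'er. A}, 285:1001--1003, 1977.
\bibitem{DiFMS97} P. Di Francesco, P. Mathieu, and D. S\'en\'echal. \emph{Conformal Field Theory}. Springer, 1997.
\bibitem{Doy82} J. Doyle. Analysis of feedback systems with structured uncertainties. \emph{IEE Proc. D}, 129:242--250, 1982.
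\bibitem{GolHL01} M. C. Golumbic, T. Hirst, and M. Lewenstein. Uniquely restricted matchings. \emph{Algorithmica}, 31:139--154, 2001.
\bibitem{HarH16} D. Hartman and M. Hlad\'ik. Tight bounds on the radius of nonsingularity. In \emph{Scientific Computing, Computer Arithmetic, and Validated Numerics}, pages 109--115. Springer, 2016.
\bibitem{HarH18} D. Hartman and M. Hlad\'ik. Regularity radius: properties, approximation and a not a priori exponential algorithm. arXiv:1806.09988, 2018.
\bibitem{HeiL72} O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.}, 25:190--232, 1972.
\bibitem{KarHP06} M. Karow, D. Hinrichsen, and A. J. Pritchard. Interconnected systems with uncertain couplings: explicit formulae for $\mu$-values, spectral value sets, and stability radii. \emph{SIAM J. Control Optim.}, 45:856--884, 2006.
\bibitem{LanS10} M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, pages 598--607, 2010.
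\bibitem{Led01} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{LuPSB25} D. Lu, A. Prajapati, P. Sharma, and S. Bora. Eigenvalue backward errors of Rosenbrock systems and optimization of sums of Rayleigh quotients. \emph{SIAM J. Matrix Anal. Appl.}, 46:1301--1327, 2025.
\bibitem{MeiSF97} G. Meinsma, Y. Shrivastava, and M. Fu. A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling. \emph{IEEE Trans. Automat. Control}, 42:1032--1036, 1997.
\bibitem{OetP64} W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. \emph{Numer. Math.}, 6:405--409, 1964.
\bibitem{Pis12} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49:237--323, 2012.
\bibitem{PolR93} S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. \emph{Math. Control Signals Systems}, 6:1--9, 1993.
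\bibitem{PraS24} A. Prajapati and P. Sharma. Structured eigenvalue backward errors of Rosenbrock systems and related $\mu$-value problems. arXiv:2405.11974, 2024.
\bibitem{Ros70} H. H. Rosenbrock. \emph{State-Space and Multivariable Theory}. Nelson, London, 1970.
\bibitem{Rum97} S. M. Rump. Theorems of Perron--Frobenius type for matrices without sign restrictions. \emph{Linear Algebra Appl.}, 266:1--42, 1997.
\bibitem{Rum99} S. M. Rump. Ill-conditioned matrices are componentwise near to singularity. \emph{SIAM Rev.}, 41:102--112, 1999.
\bibitem{Tre} S. Treil. The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint, \url{https://www.math.brown.edu/~treil/papers/mu/mu1.pdf}.
\bibitem{Zha26} T. Zhang. Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

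We first prove the rounding lemma. Truncating a Gaussian vector is a classical step in proofs of Grothendieck's inequality~\cite{Pis12}, and summing truncations of geometrically decreasing size goes back to arguments such as~\cite{dLKK77}. Here a change of normalization controls the truncation errors, and a heat kernel prevents a loss from one scale to the next.

We use the Gaussian concentration inequality~\cite{Led01}: if $f$ is $1$-Lipschitz and $\xi$ is a standard real Gaussian vector, then $\Pr(f(\xi)>\E f(\xi)+u)\le e^{-u^2/2}$ for $u\ge0$. Complex Gaussian vectors are taken to be circularly symmetric.

\begin{lemma}\label{lem:round}
Let $M\in\F^{k,p}$, let $Y$ be a matrix over $\F$ with $p$ rows, and put $t_j=\|(MY)_j\|_F$. Let $(\theta_j)$ be a probability vector with $\theta_j=0$ whenever $t_j=0$. For every $0<\delta\le1$, there is a random vector $y\in\F^p$ that always satisfies $\|y_i\|\le11\|Y_i\|_F$ for all $i$, and for which
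\[
\E\sum_{j:\,\theta_j>0}\theta_j\exp\Big(-\frac{\beta\|(My)_j\|^2}{\delta^2t_j^2}\Big)\le2\delta^\beta .
\]
\end{lemma}
\begin{proof}
Set $y_i=0$ if $Y_i=0$ and discard these blocks. Discard also the indices with $\theta_j=0$. After scaling the block rows of $Y$ and the block rows and columns of $M$, we may assume that $\|Y_i\|_F=1$ and $t_j=1$ for all $i,j$.

\emph{Step 1: a change of normalization.}
Let $\mathcal Q$ be the compact convex set of positive semidefinite $Q\in\F^{p,p}$ with $\tr Q_{ii}\le1$ for all $i$. It contains $Q_0=YY^*$, and $\tr M_jQ_0M_j^*=1$. Let $Q_1$ maximize the concave function
\[
Q\mapsto\sum_j\theta_j\log(1+\tr M_jQM_j^*)
\]
over $\mathcal Q$, and define
\[
Q_*=\tfrac12(Q_0+Q_1)\in\mathcal Q,\qquad
\rho_j^2=\tr M_jQ_*M_j^*=\tfrac12(1+\tr M_jQ_1M_j^*),\qquad
T_j=M_j/\rho_j .
\]
Then $\rho_j^2\ge1/2$ and $\tr T_jQ_*T_j^*=1$. First-order optimality of $Q_1$ gives
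\begin{equation}\label{eq:opt}
\sum_j\theta_j\tr T_jQT_j^*\le\sum_j\theta_j\tr T_jQ_1T_j^*\le2
\qquad\text{for all }Q\in\mathcal Q .
\end{equation}

\emph{Step 2: truncation.}
Let $g$ be a centered Gaussian vector in $\F^p$ with $\E gg^*=Q_*$. Since $\E\|g_i\|^2\le1$, the norm $\|g_i\|$ has mean at most one and is a $1$-Lipschitz function of a standard real Gaussian vector. For $l\ge1$, put $a_l=2\sqrt{3l}$. Let $g^{[l]}$ be obtained by projecting each block $g_i$ onto the ball of radius $1+a_l$. The error $f=g-g^{[l]}$ satisfies
\[
\E\|f_i\|^2\le\int_0^\infty2u\,e^{-(a_l+u)^2/2}\,du\le2e^{-a_l^2/2}=2e^{-6l}.
\]
Hence $\E ff^*\in2e^{-6l}\mathcal Q$. By~\eqref{eq:opt} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trunc}
\E\sum_j\theta_j\|T_j(g-g^{[l]})\|\le2e^{-3l}.
\end{equation}

\emph{Step 3: the heat kernel.}
For $u>0$ and a vector $x$ of any dimension, let
\[
h_u(x)=u^{-\beta/2}\exp\Big(-\frac{\beta\|x\|^2}{2u}\Big).
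\]
Its gradient has norm at most $\sqrt{\beta/e}\,u^{-(\beta+1)/2}$. So $h_u$ is $u^{-3/2}$-Lipschitz for $u\le1$.

Let $v$ be a centered Gaussian vector over $\F$ whose covariance has eigenvalues $\lambda_\iota$ with sum $a$. Computing in an orthonormal eigenbasis, we find
\begin{equation}\label{eq:heat}
\E h_u(x+v)=u^{-\beta/2}\prod_\iota\Big(1+\frac{\lambda_\iota}{u}\Big)^{-\beta/2}
\exp\Big(-\frac{\beta|x_\iota|^2}{2(u+\lambda_\iota)}\Big)\le h_{u+a}(x).
\end{equation}
The inequality uses $\prod_\iota(1+\lambda_\iota/u)\ge1+a/u$ and $\lambda_\iota\le a$.

\emph{Step 4: iteration.}
Put $H_u(y)=\sum_j\theta_jh_u(T_jy)$ and $u_l=\max\{4^{-l},\delta^2\}$ for $l\ge0$. Then $u_0=1$, and $b_l:=\sqrt{u_{l-1}-u_l}\le\sqrt3\,2^{-l}$. Starting from $y^{(0)}=0$, define
\[
y^{(l)}=y^{(l-1)}+b_l\,g^{[l]},
\]
using a new independent copy of $g$ at each step. Stop when $u_l=\delta^2$, and call the resulting vector $y$.

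The covariance of $b_lT_jg$ has trace $u_{l-1}-u_l$. Apply~\eqref{eq:heat} to the untruncated increment, and then use~\eqref{eq:trunc} and the Lipschitz constant $u_l^{-3/2}\le8^l$. This gives
\[
\E H_{u_l}(y^{(l)})\le\E H_{u_{l-1}}(y^{(l-1)})+8^l\cdot\sqrt3\,2^{-l}\cdot2e^{-3l}.
\]
Since $H_1(0)=1$ and $4e^{-3}<1/5$, we obtain
\[
\E H_{\delta^2}(y)\le1+2\sqrt3\sum_{l\ge1}5^{-l}<2 .
\]
As $\|T_jy\|^2\le2\|M_jy\|^2$, this is the required estimate. Finally, by Jensen's inequality and $\sum_{l\ge1}l2^{-l}=2$,
\[
\|y_i\|\le\sqrt3\sum_{l\ge1}2^{-l}\big(1+2\sqrt{3l}\big)\le\sqrt3+6\sqrt2<11 .\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
By Lemma~\ref{lem:dual}, it suffices to prove the second statement. Let $Y$, $\gamma$ and $t$ be as there. Since $Y\ne0$, we have $Wt\ne0$. Define $\pi_{ij}$ and $\omega_j$ by~\eqref{eq:P}, using the rows with $(Wt)_i>0$, and put $s=\sigma(W,t)\ge1$.

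Apply Lemma~\ref{lem:round} with $\theta_j=\omega_j/s$ and $\delta=(4s)^{-1/\beta}$. For $\omega_j>0$, write $\xi_j=\|(My)_j\|/t_j$; the sums below are over these $j$. By Markov's inequality, with probability at least $1/11$,
\[
\sum_j\omega_j\exp(-\beta\xi_j^2/\delta^2)\le s\cdot\frac{11}{5}\,\delta^\beta=\frac{11}{20}.
\]
Fix such a $y$. We have $\pi_{ij}\le\omega_j$, $\sum_j\pi_{ij}=1$, and $u\ge1-e^{-u^2}$ for $u\ge0$. Therefore, simultaneously for all rows with $(Wt)_i>0$,
\[
\frac{\sqrt\beta}{\delta}\sum_j\pi_{ij}\xi_j
\ge1-\sum_j\pi_{ij}\exp(-\beta\xi_j^2/\delta^2)\ge\frac9{20}.
\]
In particular $y\ne0$. Multiplying by $(Wt)_i$ and using~\eqref{eq:Y}, we get
\[
\sum_jw_{ij}\|(My)_j\|\ge\frac{9\delta}{20\sqrt\beta}(Wt)_i
\ge\frac{9\delta\gamma}{20\sqrt\beta}\|Y_i\|_F
\ge\frac{9\delta\gamma}{220\sqrt\beta}\|y_i\| .
\]
If $(Wt)_i=0$, then $Y_i=0$ and $y_i=0$, so the outer inequality also holds in row $i$. Since $220\sqrt\beta\,4^{1/\beta}/9<100$ for $\beta=1,2$, Lemma~\ref{lem:dual}(i) gives $\mu_W(M)\ge\gamma/(100s^{1/\beta})$. The corresponding perturbation is~\eqref{eq:Delta}.\qed

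\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need two examples with scalar diagonal perturbations whose ratio stays large when small off-diagonal tolerances are added. They are then embedded in $W$. Throughout this appendix, $E\in\R^{N,N}$ is nonnegative, with zero diagonal and row sums at most $\varepsilon$. The tolerance matrices $I$ and $I+E$ refer to scalar blocks.

\begin{lemma}\label{lem:embed}
Suppose that $W$ has a submatrix $D_1(I+E)D_2$ with $D_1,D_2$ positive diagonal. If $K\in\F^{N,N}$ satisfies $K^T=-K\ne0$, then
\[
\Gamma_\F(W)\ge\|K\|/\mu_{I+E}(K).
\]
\end{lemma}
\begin{proof}
For a positive diagonal $D$, the matrix $DK^*D^{-1}$ is the entrywise conjugate of $-DKD^{-1}$. Writing $\rho$ for the spectral radius, we have
\[
\|K\|^2=\rho(DK^*D^{-1}\,DKD^{-1})\le\|DKD^{-1}\|^2 .
\]
Thus $\nu_I(K)=\|K\|$.

Choose one coordinate in each block row and block column belonging to the submatrix. Let $M$ equal $D_2^{-1}KD_1^{-1}$ on these coordinates and zero elsewhere. If $\Delta'$ is the restriction of $\Delta$ to the chosen coordinates, then
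\[
\det(I-\Delta M)=\det(I-D_1^{-1}\Delta'D_2^{-1}K).
\]
Hence $\mu_W(M)=\mu_{I+E}(K)$. Next, let $Y$ solve~\eqref{eq:Y} for $K$, the tolerance matrix $I$ and $\gamma=\|K\|$. Then $D_1Y$, extended by zeros, solves~\eqref{eq:Y} for $M$, $W$ and the same $\gamma$. So $\nu_W(M)\ge\|K\|$.
\end{proof}

The real example uses the skew-symmetric sign matrix from Rump's work on the sign-real spectral radius~\cite{Rum97}.

\begin{lemma}\label{lem:real}
Let $\F=\R$, $N\ge2$ and $K=[\operatorname{sign}(a-b)]_{a,b=1}^N$. Then $\|K\|\ge N/2$, and $\mu_{I+E}(K)\le5$ if $\varepsilon\le2^{-N}$.
\end{lemma}
\begin{proof}
Applying $K$ to the all-ones vector gives $\|K\|^2\ge(N^2-1)/3\ge N^2/4$.

Suppose that $\mu_{I+E}(K)\ge5$. By Lemma~\ref{lem:dual}, there is a real $y\ne0$ such that $x=Ky$ satisfies $5|y_a|\le|x_a|+\varepsilon\|x\|_\infty$ for all $a$. For $0\le a\le N$, put
\[
z_a=\sum_{b\le a}y_b-\sum_{b>a}y_b .
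\]
Then $z_a-z_{a-1}=2y_a$, $z_a+z_{a-1}=2x_a$ and $z_N=-z_0$. Extend $z$ to all integers by $z_{a+N}=-z_a$, and normalize so that $\max_a|z_a|=z_{a_0}=1$ for some $a_0$. Then $\|x\|_\infty\le1$, and for every integer $a$,
\[
5|z_a-z_{a-1}|\le|z_a+z_{a-1}|+2\varepsilon\le2|z_{a-1}|+|z_a-z_{a-1}|+2\varepsilon .
\]
So $z_{a-1}\ge0$ implies $z_a+\varepsilon\ge(z_{a-1}+\varepsilon)/2$. By induction, $z_{a_0+l}+\varepsilon\ge2^{-l}(1+\varepsilon)>\varepsilon$ for $0\le l\le N$. This contradicts $z_{a_0+N}=-1$.
\end{proof}

The complex example is a Cauchy matrix on a square grid. The cancellation of long cycles used below is the classical identity relating its determinant to a hafnian, familiar from the theory of free fermions~\cite{DiFMS97}. The induction that excludes zeros is of Heilmann--Lieb type~\cite{HeiL72}.

\begin{lemma}\label{lem:complex}
Let $\F=\C$, $L\ge2$ and $N=L^2$. Let $z_1,\dots,z_N$ be the complex numbers with real and imaginary parts in $\{1,\dots,L\}$. Put $K_{aa}=0$ and $K_{ab}=1/(z_a-z_b)$ for $a\ne b$, and let
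\[
g_L=\frac{L}{\sqrt{32(1+\log L)}} .
\]
Then $\|K\|\ge L$, and $\mu_{I+E}(K)\le L/g_L$ if $\varepsilon\le e^{-64g_L}$.
\end{lemma}
\begin{proof}
Let $u_a$ be $z_a$ minus the center of the grid, and let $\mathbf 1$ be the all-ones vector. Pairing the terms $(a,b)$ and $(b,a)$ gives $u^TK\mathbf 1=N(N-1)/2$. Since $\|u\|^2=N(N-1)/6$, we get $\|K\|^2\ge3(N-1)/2\ge N$.

At most $8l$ grid points lie at maximum-norm distance $l$ from a given point. Hence, for every $a$,
\begin{equation}\label{eq:rows}
\sum_b|K_{ab}|\le8L,\qquad\sum_b|K_{ab}|^2\le8(1+\log L).
\end{equation}
Write $g=g_L$ and $s=g/L$. Let $D=\diag(\delta_a)$ with $|\delta_a|\le s$. For $U\subseteq V:=\{1,\dots,N\}$, let $Z(U)$ be the principal minor of $I-DK$ on $U$, with $Z(\emptyset)=1$. The weight of a directed path or cycle is the product of the entries of $DK$ along it.

\emph{Principal minors.} For distinct $a,b,v$, we have
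\begin{equation}\label{eq:insert}
\frac{K_{av}K_{vb}}{K_{ab}}=K_{av}-K_{bv}.
\end{equation}
Inserting a new vertex $v$ into the arc $(a,b)$ of a cycle therefore multiplies its weight by $\delta_v(K_{av}-K_{bv})$. These factors sum to zero around the cycle. Consequently, the weights of all cycles on a fixed set of at least three vertices sum to zero. In the expansion of $Z(U)$ according to the cycle through $a\in U$, only cycles of length one and two remain:
\[
Z(U)=Z(U\setminus\{a\})+\sum_{b\in U\setminus\{a\}}\delta_a\delta_bK_{ab}^2\,Z(U\setminus\{a,b\}).
\]
By~\eqref{eq:rows}, $\sum_b|\delta_a\delta_bK_{ab}^2|\le1/4$. Induction on $|U|$ now gives
\begin{equation}\label{eq:HL}
|Z(U)|\ge\tfrac12|Z(U\setminus\{a\})|>0\qquad(a\in U).
\end{equation}

\emph{The inverse.} By~\eqref{eq:HL}, $G=(I-DK)^{-1}$ exists and $|G_{aa}|\le2$. For $a\ne b$, Cramer's rule expresses $Z(V)G_{ab}$ as a sum over the simple paths from $a$ to $b$. Each path contributes its weight times the minor $Z$ on the vertices that it does not visit. Insert the interior vertices one at a time and telescope~\eqref{eq:insert} along the path. The paths with interior set $U$ then have total weight
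\[
\delta_aK_{ab}\prod_{v\in U}\delta_v(K_{av}-K_{bv}).
\]
By~\eqref{eq:HL}, $|Z(V\setminus(U\cup\{a,b\}))/Z(V)|\le2^{|U|+2}$. Summing over $U$ and using~\eqref{eq:rows}, we obtain
\[
|G_{ab}|\le4s|K_{ab}|\prod_{v\ne a,b}\big(1+2s(|K_{av}|+|K_{bv}|)\big)\le4s|K_{ab}|\,e^{32g}.
\]
In the maximum row sum norm, therefore, $\|G\|_\infty\le2+32g\,e^{32g}\le2e^{48g}$.

\emph{Off-diagonal tolerances.} Every $\Delta$ with $\|\Delta\|_{I+E}\le s$ is $D+F$, where $D$ is as above and $\|F\|_\infty\le s\varepsilon$. We have $I-\Delta K=(I-DK)(I-GFK)$ and
\[
\|GFK\|_\infty\le2e^{48g}\cdot s\varepsilon\cdot8L=16g\,e^{48g}\varepsilon<e^{64g}\varepsilon\le1 .
\]
So $I-\Delta K$ is nonsingular, and $\mu_{I+E}(K)\le1/s$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
Write $\tau=\tau(W)$ and $\sigma=\sigma(W)$. Since $\Gamma_\F(W)\ge1$, bounded values of $\tau$ and $\sigma$ are covered by decreasing $c$, and the bound $\tau/10$ is trivial for $\tau=1$. A principal submatrix of $I+E$ has the same form, so Lemmas~\ref{lem:embed}--\ref{lem:complex} show that, for $N,L\ge2$,
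\begin{align}
\Gamma_\R(W)&\ge N/10&&\text{if }\kappa_\varepsilon(W)\ge N\text{ for }\varepsilon=2^{-N},\label{eq:lr}\\
\Gamma_\C(W)&\ge g_L&&\text{if }\kappa_\varepsilon(W)\ge L^2\text{ for }\varepsilon=e^{-64g_L}.\label{eq:lc}
\end{align}
By Lemma~\ref{lem:par}(i), we may take $N=\tau$ and $L=\lfloor\sqrt\tau\rfloor$. This gives the bounds in terms of $\tau$.

By Lemma~\ref{lem:par}(ii), the condition in~\eqref{eq:lr} holds if $\sigma\ge4N2^N$, and in particular for $N=\lfloor\log_8\sigma\rfloor$. The condition in~\eqref{eq:lc} holds if $\sigma\ge4L^2e^{64g_L}$. There is an absolute constant $C$ with $4L^2e^{64g_L}\le e^{Cg_L}$ for all $L\ge2$. Take the largest $L$ with $Cg_L\le\log\sigma$. Since $g_{L+1}\le2g_L$, we get $\Gamma_\C(W)\ge(\log\sigma)/(2C)$.

For the last assertion, note that $\mu_W$ is upper semicontinuous. This follows by passing to a convergent subsequence of unit vectors in~\eqref{eq:y}. Also, $\nu_W$ is lower semicontinuous: a solution of~\eqref{eq:Y} remains a solution for all nearby matrices $M$ once $\gamma$ is slightly decreased. Nonsingular matrices are dense when $p=k$, so they give the same supremum.\qed

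\end{document}
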